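# Identifying Generic Deep Choice Networks with Overlapping Nests from Few Exact Probability Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Four exact probability vectors identify a nested-logit tree. What replaces four when nests overlap? We study network GEV models on an unknown directed acyclic graph of any depth, with unknown parameters and unknown affine item-input scales. We assume that adjacent nests have different temperatures and that the inverse temperatures of each vertex's parents are linearly independent over the rationals. This covers almost every parameter vector on every graph, and every reduced tree.

Within this class, the probability function determines the whole model. Moreover, $\lceil\rho\rceil+2$ exact responses at random inputs identify it almost surely, where $\rho$ is an explicit cut congestion of the graph. For integers $r\ge2$ and $n\ge r+2$ items, $r+2$ is the exact nonadaptive optimum over networks with $\rho\le r$, and adaptivity can save at most one response. Trees have $\rho\le2$. If at most $K$ paths lead to each item, $4K$ responses suffice at every size and depth. With an outside option and $n\ge4$, the nonadaptive optimum is exactly $2K+2$. A leave-one-out rank test certifies a candidate almost surely against any fixed analytic black box. We claim neither an efficient search nor a uniform noise tolerance.

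## 1 Introduction

Why do so few responses reveal a choice hierarchy? Anonymous (2026) proved that four full probability vectors are necessary and sufficient for a nested-logit tree with unknown input units. That proof finds two siblings, merges them, and reuses the same responses one level up. It depends on two features of trees: sibling odds involve no other item, and the probability of a nest is a sum of observed probabilities.

Both features fail once an item belongs to two nests, and overlap is common. A bus is both a public and a road mode, and a product has both a brand and a category. Cross-nested logit (Bierlaire, 2006) and its multilevel form, network GEV (Daly & Bierlaire, 2006), were built for such cases. There an item's probability is a sum over hidden routes, and there may be no pair to merge.

We show that the number four is a special case of a routing law. Regard each edge as one unit of information that must travel down to an observed item. One response carries a family of vertex-disjoint routes. A baseline, enough responses to route all edges, and one more response identify the model. We prove three results.

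1. **Uniqueness.** Under an explicit generic condition on temperatures, choice probabilities determine the graph and all parameters, at any depth and with any overlap.
2. **A sharp count.** Under the same condition, $\lceil\rho\rceil+2$ exact responses suffice. Over each congestion class with enough items, this is optimal nonadaptively and within one of optimal adaptively.
3. **A certificate.** A rank test on the candidate alone shows, almost surely, that it equals the black box. The black box need only be analytic.

## 2 Information model and closest work

A *network* $G=(V,E)$ is a finite directed acyclic graph without parallel edges. It has one source $o$, the root, and $n\ge2$ labeled sinks, the items. Every vertex that is not an item is a *nest* and has at least two children.

A *model* assigns to a network:

- inverse temperatures $k_v=1/\tau_v>0$ to nests, with $k_o=1$;
- weights $\alpha_{vc}>0$ to edges, with $\sum_c\alpha_{vc}=1$;
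- slopes $a_i\ne0$ to items.

For $x\in\mathbb R^n$, put

$$f_i=a_ix_i,\qquad f_v=\tau_v\log\sum_c\alpha_{vc}e^{k_vf_c},\qquad q_{vc}=\alpha_{vc}e^{k_v(f_c-f_v)}.\tag{1}$$

A walk starts at $o$ and moves with probabilities $q$. The *flow* $P_b(x)$ is the probability that it uses the vertex or edge $b$. A query at $x$ returns the vector $p(x)=(P_i(x))_i$ and nothing else. Item biases and unnormalized allocation weights are covered: replacing each $f_v$ by $f_v-f_v(0)$ absorbs them into $\alpha$. The parameter vector $\theta=(\alpha,k,a)$ has dimension

$$d=|E|+n-1.$$

A model is:

- *reduced* if $k_u\ne k_c$ on every edge $u\to c$ between nests;
- *ordered* if $k_u<k_c$ on these edges, which is the strict random-utility condition;
- *nonresonant* if, for every vertex, the numbers $k_u$ attached to its parents are linearly independent over $\mathbb Q$;
- *admissible* if it is reduced and nonresonant.

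Almost every $\theta$ is admissible, and nonresonance is automatic on a tree. Models that differ only in the names of their nests are considered equal.

A *random design* consists of independent inputs with densities on an open box $\mathcal X$, however small. Learners are measurable and may be randomized. Lower bounds allow queries anywhere in $\mathbb R^n$.

**What was known for choice models?** Benson et al. (2016) and Yu et al. (2026) learn nonoverlapping nests by changing the available items. Work on cross-nested and network GEV models treats their validity and normalization for a graph supplied by the analyst (Bierlaire, 2006; Daly & Bierlaire, 2006; Abbe et al., 2007). We know of no earlier uniqueness theorem or response count for an unknown deep graph.

| | Anonymous (2026) | This paper |
|---|---|---|
| Access | Exact vectors at continuous inputs | The same |
| Models | Reduced trees | Admissible networks |
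| Sufficient responses | 4 | $\lceil\rho\rceil+2$, at most 4 on trees |
| Class lower bound | Tight, even adaptively | Tight nonadaptively, within one adaptively |
| Search | Quadratic | No efficiency claim |

**Which ideas come from elsewhere?** For an analytic family with $d$ parameters, $2d+1$ generic experiments separate all distinguishable members (Sontag, 2002). Grohs & Trödler (2026) obtain that count for tanh networks. Here it would grow at least linearly in $n$.

Fefferman (1994) and Vlačić & Bölcskei (2019) identify neural networks through complex singularities. The latter exploit irrational weight ratios, as we exploit nonresonance. Our tool is the theorem of Ax (1971), which Marcotte & Bruna (2026) use for attention networks.

Ovchinnikov et al. (2022) prove, for algebraic ODE models, that global identification needs at most one more experiment than local identification. Theorem 4 is an analytic counterpart with unknown structure. Disjoint-path criteria also appear in linear network identification (Hendrickx et al., 2019). The use of three competing refinements for a lower bound is due to Anonymous (2026).

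## 3 Congestion and a sharp exact boundary

A vertex set $Z$ *blocks* a vertex $c$ if every path from $c$ to an item meets $Z$. In particular, $Z$ blocks its own members. A *cut* is a set that blocks $o$. Let $\operatorname{load}(Z)$ count the edges whose head is blocked by $Z$, and define the *congestion*

$$\rho(G)=\max_{Z\text{ a cut},\ |Z|\ge2}\ \frac{\operatorname{load}(Z)}{|Z|-1}.\tag{2}$$

The set of all items gives $\rho\ge|E|/(n-1)$. Other cuts detect dense regions and bottlenecks.

**A three-item overlap example.** Let the root have children $A=\{1,2\}$ and $B=\{2,3\}$. In a reduced model, the odds of any two items depend on the third input, so sibling contraction cannot start. There are six edges, and every two-vertex cut has load at most two, so $\rho=3$. If $k_A/k_B$ is irrational, five responses identify this model without knowledge of its graph.

**Exact decoder.** A candidate model with $d$ parameters *passes* at $x^1,\dots,x^m$ if:

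1. it reproduces all $m$ responses;
2. for every $s$, the stacked Jacobian $\big(D_\theta p_\theta(x^t)\big)_{t\ne s}$ has rank $d$.

The decoder returns any admissible model that passes. It needs no bound on the size of the graph. Interpolating the responses is not enough to pass.

**Theorem 1 (Exact response boundary).**

**(a)** Fix an admissible model on a network $G$. For a random design with $m\ge\lceil\rho(G)\rceil+2$ inputs, almost surely it is the only admissible model that passes.

**(b)** Let $r\ge2$ and $n\ge r+2$ be integers. Consider the ordered nonresonant models with $n$ items, positive slopes and $\rho\le r$. A learner that succeeds almost surely on each of them needs at least $r+2$ responses if it is nonadaptive, and at least $r+1$ if it is adaptive.

The *overlap* of a network is the largest number of paths from the root to a single item. An *outside option* is an item whose only parent is the root.

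**Corollary 2 (Bounded overlap).** A random design with $4K$ inputs almost surely identifies any fixed admissible model of overlap at most $K$. With an outside option, $2K+2$ inputs suffice. For every $K\ge1$ and $n\ge4$, the latter count is optimal among nonadaptive learners.

The case $K=1$ gives four responses for all reduced trees. Congestion can also be far smaller than overlap. Suppose that every vertex has at most $K$ parents, and that the nonroot vertices split into disjoint paths of at most $L$ vertices ending at items. Then $\operatorname{load}(Z)\le KL|Z|$, so $\rho\le2KL$, although the overlap may be exponential in $L$.

Part (a) needs the following result, which is not evident even with unlimited queries.

**Theorem 3 (Uniqueness).** Two admissible models with the same probability function are equal.

**Nonresonance cannot simply be dropped.** Put $X=e^{x_1}$, $Y=e^{x_2}$ and $R=(X^2+Y^2)^{1/2}$. Since $(X+Y+R)^2=2(X+R)(Y+R)$,

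$$\big(\sqrt{X+R}+\sqrt{Y+R}\big)^2=(1+\sqrt2)(X+Y)+(2+\sqrt2)R.$$

Up to normalization, each side is $e^{f_o}$ for an ordered model. The left has four nests, with inverse temperatures $\frac12,1,1,2$. The right has two, with inverse temperatures $1,2$. Their probabilities agree everywhere.

**Upper-bound mechanism.** The $n$ inputs cannot set the hidden transition probabilities independently. Under nonresonance, however, the transitions and inclusive values satisfy no polynomial relation beyond normalization (Appendix A). The Jacobian is polynomial in these quantities. To bound its rank, we may therefore pretend that each response switches on a tree of our choice inside the network. Matroid partition then distributes the parameters over $\lceil\rho\rceil$ responses after a baseline (Appendix B). One further response gives global identification of the function (Appendix C). Finally, the differential equations of that function reveal the hidden flows, and the flows reveal the graph (Appendix D).

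**Lower-bound mechanism.** We construct networks whose parameter count equals the number of independent coordinates in $r+1$ responses. Three of them share a boundary model. Either the design leaves a continuous ambiguity, or two of the three fill the same side of that boundary in response space (Appendix E).

## 4 From exact recovery to a checkable certificate

Given a candidate, the passing test uses a number of exact real operations polynomial in $m$ and the candidate's size. Exponentials, logarithms and comparisons count as single operations. The test is sound without any promise that the black box is a choice network.

**Theorem 4 (Leave-one-out certificate).** Let $h:\mathcal X\to\mathbb R^n$ be a fixed real-analytic map, observed exactly on a random design. Almost surely, every model that passes equals $h$ throughout $\mathcal X$. This holds simultaneously for all networks and parameters, admissible or not.

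A learner can therefore add random queries until some admissible model passes. Let $m^*(G)$ be the least number of responses whose stacked Jacobian has rank $d$ for some parameters and inputs.

**Corollary 5 (The unknown graph costs at most one response).** For every network $G$,

$$1+\frac{|E|}{n-1}\le m^*(G)\le\lceil\rho(G)\rceil+1.$$

For almost every $\theta$, the sequential learner almost surely returns the model after at most $m^*(G)+1$ responses. Any adaptive learner limited to fewer than $m^*(G)$ responses fails almost surely for almost every $\theta$, even if it is told $G$.

**Proposition 6 (Local finite-precision recovery).** There is one decoder with the following property. For every $G$, almost every $\theta$ and almost every design with at least $\lceil\rho(G)\rceil+2$ inputs, there are $\epsilon_0>0$ and $C<\infty$, depending on the model and design. Given $\epsilon<\epsilon_0$ and responses with coordinate errors at most $\epsilon$, the decoder returns $G$ with parameters within $C\epsilon$ of $\theta$.

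For such a model and design, take $N$ independent choices at each input and $\epsilon=\sqrt{(\log N)/N}$. By Hoeffding's inequality, the graph is recovered with probability tending to one as $N\to\infty$.

## 5 Limitations and conclusion

We assume independently adjustable inputs and full probability vectors. Nonresonance excludes specifications in which two parents of a vertex have equal temperatures, and it is an assumption rather than something the test checks. The decoder is an existence result: checking a candidate is cheap, but we give no efficient way to find one. The constants in Proposition 6 are not uniform.

For $r\ge3$ we leave open whether adaptivity saves one response. For $r=2$ it does not, by Anonymous (2026). Congestion gives the sharp count over a class, while Corollary 5 gives the count for a particular graph to within one.

Within these limits, identification from a constant number of responses extends from trees to overlapping networks of any depth and size, provided that their congestion is bounded.

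## A Algebraic independence of the hidden quantities

We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

Call analytic functions $z_1,\dots,z_s$ on $\mathbb R^n$ *free* if no nontrivial rational linear combination of them is constant. Ax's theorem states that, for free functions,

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z,e^z)\ge s+\operatorname{rank}(\partial z_j/\partial x_i),$$

where the rank is the generic rank. Adjoin coordinates one at a time until the Jacobian has rank $n$. Each adds one to the transcendence degree, because the differential of an algebraic element lies in the span of the earlier differentials. For real functions this gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,z,e^z)\ge s+n.\tag{3}$$

Let $\mathcal Q$ be the affine space of all $q\in\mathbb R^E$ with $\sum_cq_{vc}=1$ at every nest.

**Lemma 7.** In a nonresonant model, the functions $z_e=\log q_e$, $e\in E$, are free, and the field $L=\mathbb R(f,q)$ has transcendence degree $n+|E|$. The set $\{(q(x),f(x)):x\in\mathbb R^n\}$ is Zariski dense in $\mathcal Q\times\mathbb R^V$. The normalization $k_o=1$ is not needed.

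*Proof.* Let $U\subseteq V$ contain the items and be closed under taking children. Let $E_U$ be the set of edges with tail in $U$. Let $L_U$ be generated by $f_u$ for $u\in U$ and $q_e$ for $e\in E_U$. After omitting one $q_e$ per nest, there are exactly $n+|E_U|$ generators. The field contains $x$ and, by (1), each $z_e$ with $e\in E_U$. So if these $z_e$ are free, (3) shows that the generators are algebraically independent. It remains to prove freeness, which we do by adding one nest at a time.

Let $v\notin U$ have children $c_0,\dots,c_s\in U$, and put $y_j=k_v(f_{c_j}-f_{c_0})$ for $1\le j\le s$. Suppose that

$$\sum_{e\in E_U}m_ez_e+\sum_{j\ge1}m_{vc_j}y_j$$

is constant, with rational coefficients that are not all zero. Set $m_{vc_0}=-\sum_{j\ge1}m_{vc_j}$, and set $m=0$ on all remaining edges. Choose a lowest vertex $c$ with an incoming edge on which $m\ne0$. Then $m=0$ on its outgoing edges, so the coefficient of $f_c$ in the relation is $\sum_um_{uc}k_u$. This is nonzero by nonresonance, contrary to the algebraic independence of the $f_u$, $u\in U$.

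Thus the old $z_e$ and the $y_j$ are jointly free. By (3), the functions $Y_j=e^{y_j}$ are algebraically independent over $L_U$. Now

$$z_{vc_0}=-\log\Big(1+\sum_{j\ge1}\frac{\alpha_{vc_j}}{\alpha_{vc_0}}Y_j\Big),\qquad z_{vc_j}=z_{vc_0}+y_j+\text{const}.$$

Consider a rational relation among the old $z_e$, the $y_j$ and $z_{vc_0}$ that involves $z_{vc_0}$. It would make a nonzero integer power of the bracket a Laurent monomial in $Y$ over $L_U$, which is impossible. Hence the enlarged family is free. ∎

## B Rank from routing

**Proposition 8.** Fix a nonresonant model and let $r=\lceil\rho\rceil$. For almost every choice of $r+1$ inputs, the stacked Jacobian has rank $d$.

*Proof.* **Step 1: a polynomial Jacobian.** Describe a parameter variation by

$$\gamma_{vc}=\tau_v\frac{\delta\alpha_{vc}}{\alpha_{vc}},\qquad\lambda_v=\frac{\delta k_v}{k_v}\ \text{ at nests},\qquad\lambda_i=-\frac{\delta a_i}{a_i}\ \text{ at items}.$$

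The constraints are $\lambda_o=0$ and $\sum_c\alpha_{vc}\gamma_{vc}=0$. Put $\psi_v=\delta f_v+\lambda_vf_v$ and

$$g_{vc}=\gamma_{vc}+(\lambda_v-\lambda_c)f_c.$$

Differentiating (1) gives

$$\psi_i=0,\qquad\psi_v=\sum_cq_{vc}(g_{vc}+\psi_c),\qquad\delta q_{vc}=k_vq_{vc}(g_{vc}+\psi_c-\psi_v).\tag{4}$$

Since $p$ is a polynomial in $q$, the Jacobian at $x$ is a polynomial matrix evaluated at $(q(x),f(x))$. It suffices to find $r+1$ *arbitrary* points $(q^t,f^t)\in\mathcal Q\times\mathbb R^V$ at which the stack of these matrices is injective. Indeed, a maximal minor is then a nonzero polynomial, and by Lemma 7 it is a nonzero analytic function of the design.

**Step 2: selecting trees.** Let each nonroot vertex select one parent. This gives a path $\pi_i$ from $o$ to each item $i$, and the union $T$ of these paths is a tree. Take $q$ positive on the edges of $T$ and zero on the other edges leaving its vertices. Elsewhere $q$ is arbitrary.

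By (4), $\delta q$ vanishes wherever $q$ does. On a tree, $q$ is a smooth function of $p$. Hence $\delta p=0$ forces $\delta q=0$ on $T$, so $g_{vc}=\psi_v-\psi_c$ on $T$. Summing along $\pi_i$ shows that

$$\sum_{e\in\pi_i}g_e\quad\text{does not depend on }i.\tag{5}$$

It now suffices to find $r+1$ selections and vectors $f^t$ for which the equations (5) force $(\gamma,\lambda)=0$.

**Step 3: randomizing the selections.** Let each vertex $c$ select parent $u$ with probability $\omega_{uc}$. Define

$$U(o)=0,\qquad U(c)=\sum_u\omega_{uc}\big(g_{uc}+U(u)\big),$$

and replace (5) by the block of $n-1$ equations saying that all $U(i)$ are equal. Let $O_{ic}$ be the probability that the upward walk from $i$ visits $c$.

As a function of the single vector $\omega_{\cdot c}$, the value $U(i)$ is a fixed term plus $O_{ic}U(c)$. Here $O_{ic}$ is fixed and $U(c)$ is affine. The block therefore varies by a rank-one matrix with a fixed left factor. Consequently, every minor of the stacked system is affine in each $\omega^t_{\cdot c}$ separately. If it is nonzero somewhere, it is nonzero at deterministic selections. So randomized selections are enough.

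**Step 4: scheduling the vertices.** For $W\subseteq V$, let $\ell(W)$ be the largest number of vertex-disjoint paths from $W$ to the items. This is the rank function of a matroid (Mason, 1972). By Menger's theorem, it equals the least size of a set blocking all of $W$.

Let $W\subseteq V\setminus\{o\}$ be nonempty, and let $Z$ be a smallest set blocking $W\cup\{o\}$. The root alone does not block $W$. No other single vertex blocks the root, since every nest has two children. Thus $|Z|\ge2$, and

$$\sum_{c\in W}\operatorname{indeg}(c)\le\operatorname{load}(Z)\le r\big(\ell(W\cup\{o\})-1\big).$$

Contract $o$ in the matroid and replace each $c$ by $\operatorname{indeg}(c)$ parallel copies. Edmonds (1965) proved that a matroid splits into $r$ independent sets if every subset has size at most $r$ times its rank. We obtain sets $W_1,\dots,W_r$ such that each $c$ lies in exactly $\operatorname{indeg}(c)$ of them, and each $W_t\cup\{o\}$ is linked to items by disjoint paths.

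For generic $\omega$, the columns $(O_{ic})_i$ with $c\in W_t\cup\{o\}$ are linearly independent. To see this, select parents along the disjoint paths. The walk from the item linked to $c$ visits $c$, and it visits another member of $W_t\cup\{o\}$ only above $c$. This gives a unitriangular minor. Fix one positive $\omega$ that works for all $t$. The column of $o$ is the all-ones vector.

**Step 5: reading the parameters.** Use $\omega$ and $f^0=0$ in block $0$. In block $t\ge1$, use $\omega+\varepsilon\Delta^t$ and $f^t=\varepsilon\phi^t$, where $\sum_u\Delta^t_{uc}=0$. Subtract block $0$ from each other block, divide by $\varepsilon$, and let $\varepsilon\to0$. It suffices to make this limiting system injective.

Take $(\gamma,\lambda)$ in its kernel, and let $U^0$ be the values in block $0$. They are equal on all items. Thus replacing $\gamma$ by

$$\tilde\gamma_{uc}=\gamma_{uc}+U^0(u)-U^0(c)$$

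changes every root–item path sum by the same constant and affects no equation. Moreover, $\sum_u\omega_{uc}\tilde\gamma_{uc}=0$. Put $\mu_c=\sum_u\omega_{uc}\lambda_u-\lambda_c$.

Expand $U(i)=\sum_{c\ne o}O_{ic}\sum_u\omega_{uc}g_{uc}$ to first order in $\varepsilon$. The inner sums vanish at $\varepsilon=0$, so the variation of $O$ contributes nothing. Limiting block $t$ therefore says that $\sum_{c\ne o}O_{ic}R^t_c$ does not depend on $i$, where

$$R^t_c=\sum_u\Delta^t_{uc}\tilde\gamma_{uc}+\phi^t_c\mu_c.$$

Take $\Delta^t_{\cdot c}=0$ and $\phi^t_c=0$ unless $c\in W_t$. By Step 4, $R^t_c=0$ for every $c\in W_t$.

Each $c$ has $\operatorname{indeg}(c)$ blocks at its disposal. Use one to make $R^t_c=\mu_c$. Use the others to make $R^t_c=\tilde\gamma_{uc}-\tilde\gamma_{u_0c}$, for a fixed parent $u_0$ and each other parent $u$. These choices do not depend on the kernel vector, and they give $\mu=0$ and $\tilde\gamma=0$.

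From $\lambda_o=0$ and $\mu=0$, downward induction gives $\lambda=0$. Also $\gamma_{uc}=U^0(c)-U^0(u)$, so the constraint on $\gamma$ makes $U^0(u)$ an average of its children's values. Since $U^0$ is constant on the items, it is constant everywhere, and $\gamma=0$. ∎

## C The certificate and the upper bounds

**Proof of Theorem 4.** There are countably many networks, so fix one. Write $\mathbf x=(x^1,\dots,x^m)$. Call $(\theta,\mathbf x)$ *bad* if $\theta$ passes but $p_\theta\not\equiv h$.

At a bad pair, choose $d$ of the scalar equations $p_\theta(x^t)=h(x^t)$ with nonsingular $\theta$-Jacobian. The implicit function theorem gives a neighborhood in which their solutions form an analytic graph $\theta=\sigma(\mathbf x)$ over a box of designs.

Suppose that all residuals $p_{\sigma(\mathbf x)}(x^t)-h(x^t)$ vanish identically on this box. Differentiating those with $t\ne s$ with respect to $x^s$ gives

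$$\big(D_\theta p(x^t)\big)_{t\ne s}\ \frac{\partial\sigma}{\partial x^s}=0.$$

Near the bad pair, the first matrix is injective for every $s$. Hence $\sigma$ is locally constant. Then $p_\theta=h$ on an open set, and therefore on $\mathcal X$, a contradiction.

So some residual is a nonzero analytic function, and the bad pairs in this neighborhood project into a null set of designs. Countably many such neighborhoods cover all bad pairs. ∎

**Proof of Theorem 1(a).** Apply Proposition 8 to each set of $m-1$ inputs. The target passes almost surely. By Theorem 4, every passing model has the target's function on $\mathcal X$, and hence on $\mathbb R^n$. Theorem 3 makes every admissible passing model equal to the target.

For each transcript, passing parameters are isolated, so there are countably many. The Lusin–Novikov selection theorem therefore provides a measurable decoder. ∎

**Upper bounds in Corollary 2.** First let $G$ be a tree, and let $B$ be the set blocked by a cut $Z$. Each vertex of $B\setminus Z$ has at least two children, all in $B$. Hence $|B|-1\ge2(|B|-|Z|)$, which gives

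$$\operatorname{load}(Z)=|B|-1\le2(|Z|-1).$$

Now unfold a network of overlap at most $K$ into the tree of paths starting at $o$. Every vertex has at most $K$ copies. The copies of the members of a cut $Z$ form a cut $\tilde Z$ that blocks every copy of a blocked vertex. Therefore

$$\operatorname{load}(Z)\le2(|\tilde Z|-1)\le2(K|Z|-1)\le(4K-2)(|Z|-1)\qquad(|Z|\ge2).$$

If there is an outside option, $Z$ contains it or the root, and each of these has only one copy. Then $|\tilde Z|-1\le K(|Z|-1)$, so $\rho\le2K$. Apply Theorem 1(a). ∎

## D Uniqueness of the network

An *element* is a vertex or an edge. Let $\Pi(b)$ be the set of root–item paths through the element $b$.

**Lemma 9.** If $b\ne b'$ and $\Pi(b)\subseteq\Pi(b')$, then either $b'$ lies above $b$, or $b$ is an edge with head $b'$. Two distinct elements have the same path set only when one is a vertex and the other is its only incoming edge.

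*Proof.* The two elements lie on a common path. Suppose that $b'$ is below $b$ and is not its head. Every nest has two children, so we can descend from $b$ to an item while avoiding $b'$. This contradicts the inclusion. For the second claim, apply the first with $b$ the upper element. ∎

**Proof of Theorem 3.** Mark the second model with primes, and write $F=f_o$.

**Step 1: equal slopes and root values.** Use the coordinates $y_i=a_ix_i$, so that $\nabla_yF=p$. The Hessian $H$ of $F$ satisfies

$$\xi^\top H\xi=\sum_vP_vk_v\operatorname{Var}_{c\sim q_{v\cdot}}(\partial_\xi f_c).$$

It is therefore positive semidefinite, and its kernel consists of the constant vectors.

We have $\nabla_yF'=Cp$ with $C=\operatorname{diag}(a_i'/a_i)$. Symmetry of second derivatives gives $CH=HC$. Thus $HC\mathbf1=0$ and $C=\kappa I$. Convexity of $F'$ gives $\kappa>0$. Both root values vanish at $0$, so $F'=\kappa F$.

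Replace $(a',k')$ by $(a'/\kappa,\kappa k')$. This preserves $q'$ and admissibility. Now $a'=a$ and $F'=F$, although $k_o'=\kappa$ for the moment.

**Step 2: equal spans of flows.** Let $\mathcal T=\operatorname{span}_{\mathbb R}\{P_e:e\in E\}$. This space of functions contains the constants. We claim that $\mathcal T=\mathcal T'$.

Every first derivative of $f_v$ or $q_e$ with respect to $x$ is a polynomial in $q$ whose coefficients do not involve $\alpha$. So the derivatives of $F$ of orders $1,\dots,s$ equal $J_s(q(x))$, for a polynomial map $J_s$ independent of $\alpha$. By Lemma 7, the complex Zariski closure of the image of $J_s$ equals the closure of the set of these derivative vectors. This variety $Y_s$ depends only on $F$, so it is the same for both models.

In characteristic zero, the differential of a dominant polynomial map is onto the tangent space of its target on a nonempty Zariski open set. By Lemma 7, we can choose one $x^*$ for which $q(x^*)$ and $q'(x^*)$ lie in these open sets for all $s$. The differentials of $J_s$ and $J_s'$ at these points then have the same image.

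The map $\alpha\mapsto q(x^*)$ is a diffeomorphism of a product of open simplices, since (1) can be inverted from the items upward. The image of the differential of $J_s$ thus consists of the derivative vectors at $x^*$ of the variations of $F$ in $\alpha$. By (4) with $\lambda=0$, these variations are $\sum_e\gamma_eP_e$ with $\sum_c\alpha_{vc}\gamma_{vc}=0$.

These functions fill $\mathcal T$ modulo constants. Indeed, given any $\gamma$, set $\chi_i=0$ and $\chi_v=\sum_c\alpha_{vc}(\gamma_{vc}+\chi_c)$. Then $\gamma_{vc}+\chi_c-\chi_v$ satisfies the constraint and changes $\sum_e\gamma_eP_e$ by $-\chi_o$.

So $\mathcal T$ and $\mathcal T'$ have the same derivative vectors at $x^*$ for every $s$. For large $s$, these vectors separate the elements of $(\mathcal T+\mathcal T')/\mathbb R$, because this is a finite-dimensional space of analytic functions modulo constants. The claim follows.

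**Step 3: equal individual flows.** Let $\mathcal A\subseteq\mathbb R^E$ be the affine hull of the indicator vectors of root–item paths. Every positive unit flow arises from some $q$. By Lemma 7, the vectors $(P_e(x))_e$ are Zariski dense in $\mathcal A$. Thus $\mathcal T$ is identified with the affine functions on $\mathcal A$, and polynomial identities among its members hold on all of $\mathcal A$. This has two consequences.

- Elements of one network with proportional flows have equal path sets.
- Positive, nonconstant, pairwise nonproportional members of $\mathcal T$ have free logarithms, by unique factorization.

Suppose that some flow $P_b'$ is not proportional to any flow of $G$. Then $b$ is neither an item nor the root. Take a path $\pi$ of $G'$ through $b$, ending at an item $i$. By (1),

$$\sum_{(u,c)\in\pi}\tau_u'\big(\log P_{uc}'-\log P_u'\big)=f_i-F+\text{const}\ \in L.\tag{6}$$

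Collect the terms with proportional flows. By Lemma 9, the coefficient of $\log P_b'$ has the form $\tau_u'$, $-\tau_u'$, or $\tau_u'-\tau_c'$ for adjacent nests $u,c$. It is nonzero because the model is reduced.

Work modulo constants. Extend $\{z_e:e\in E\}$ to a rational basis of the span of the logarithms of the flows of $G$, using some of those logarithms. Then adjoin one logarithm for each proportionality class of flows that occurs only in $G'$. Call all the added functions $h_1,\dots,h_s$. The combined family is free, and each $e^{h_j}$ lies in $\mathcal T\subseteq L$. By (3) and Lemma 7, the $h_j$ are algebraically independent over $L$. But (6) is a nontrivial affine relation among them over $L$, a contradiction.

By symmetry, the two networks have the same flows up to positive factors. They therefore define the same polytope

$$\{\Phi\in\mathcal T^*:\ \Phi(1)=1,\ \Phi(P_b)\ge0\text{ for all elements }b\}.$$

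In either network, this is the polytope of nonnegative unit flows, whose vertices are the root–item paths. We use it to identify the paths of $G$ with those of $G'$. Flows take the values $0$ and $1$ on paths, so all the factors equal one. The two networks thus have the same family of path sets $\Pi(b)$, and each item has the same path set in both.

**Step 4: equal graphs.** We grow a set $\Sigma$ of matched vertices, starting with the items. It stays closed under children in both networks. Edges with tail in $\Sigma$ are matched too, and matched elements have equal path sets. By Lemma 9, only the root lies on every path. So if one root enters $\Sigma$, it is matched to the other and we are done. Assume that neither has entered.

Let $c\in\Sigma$. Take all path sets contained in $\Pi(c)$, and delete those of the elements below $c$. The result is the same in both networks. By Lemma 9, it consists of $\Pi(c)$ and the path sets of the edges entering $c$, which partition $\Pi(c)$. Hence the edges entering $c$ correspond bijectively, with equal path sets. Distinct edges have distinct path sets, so this correspondence extends the matching. In particular, the *pending* edges correspond, meaning those with head in $\Sigma$ and tail outside it.

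Call a nest *ready* if all its outgoing edges are pending. Among the ready nests of both networks, choose one with the fewest paths, say $v'$ in $G'$. Its outgoing edges correspond to pending edges $e_1,\dots,e_s$ of $G$ with distinct heads, where $s\ge2$. Some element $b$ of $G$ has

$$\Pi(b)=\Pi(v')=\Pi(e_1)\sqcup\dots\sqcup\Pi(e_s).$$

By Lemma 9, for each $j$, either $b$ lies above $e_j$ or $b$ is its head. If $b$ were the head of one of these edges, it would belong to $\Sigma$ and lie above another. That edge would have its tail in $\Sigma$ and would not be pending. So $b$ lies above every $e_j$.

Descend from $b$, avoiding $e_1,\dots,e_s$ for as long as possible. We cannot reach an item, because every path through $b$ uses some $e_j$. We therefore stop at a nest $v$ whose outgoing edges are all among the $e_j$. It is ready, and $\Pi(v)\subseteq\Pi(v')$. Minimality forces equality, so its outgoing edges are exactly $e_1,\dots,e_s$. Match $v$ with $v'$ and continue.

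**Step 5: equal parameters.** The graphs are isomorphic, with equal flows on matched elements. Hence $q=q'$, and $\alpha=q(0)=\alpha'$. Work upward. For two distinct children $c,\bar c$ of $v$, the function

$$k_v(f_c-f_{\bar c})=k_v'(f_c-f_{\bar c})$$

is nonconstant by Lemma 7. So $k_v=k_v'$ and $f_v=f_v'$. At the root this gives $\kappa=1$. ∎

## E Lower bounds

**Lemma 10.** Let $\Theta$ be an open set of parameters on $G$. Suppose that every $m$-input design available to a learner has a stacked Jacobian of rank less than $d$ throughout $\Theta$. Then the learner, even if adaptive, fails almost surely for almost every $\theta\in\Theta$.

*Proof.* By Fubini's theorem, we may fix the learner's coins. We prove the following statement by backward induction on $t$. Let $M\subseteq\Theta$ be an analytic submanifold on which the first $t$ inputs and responses are constant. Suppose that its tangent space is everywhere the common kernel of the first $t$ Jacobians. Then the learner succeeds only on a null subset of $M$.

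For $t=m$, the manifold has positive dimension and the output is fixed. It is correct for only finitely many parameter vectors.

For $t<m$, the next input is fixed on $M$. On each connected component, the next response has constant rank outside a closed null set. There its level sets satisfy the hypothesis for $t+1$. Fubini's theorem in constant-rank charts gives the statement for $M$.

Finally, take $t=0$ and $M=\Theta$. ∎

**Proof of Corollary 5.** Each response contributes rank at most $n-1$, which gives the lower bound on $m^*$. Proposition 8 gives the upper bound.

By analyticity, $m^*$ inputs give full rank for almost all parameters and designs. Different slope signs are related by reflections of the inputs. So the target passes at step $m^*+1$. Theorems 3 and 4 exclude a wrong answer at any step. Lemma 10 gives the last assertion. ∎

A *refinement* of a network takes a nest with at least three children and groups two of them under a new child nest. It adds one parameter.

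**Lemma 11.** Suppose that $G_0$ has $m(n-1)-1$ parameters and three pairwise nonisomorphic refinements $G_1,G_2,G_3$. No nonadaptive learner with $m$ responses succeeds almost surely on every ordered nonresonant model with positive slopes on these four networks.

*Proof.* Let $D=m(n-1)$, and let $\Theta_j$ be the convex open set of ordered positive-slope parameters on $G_j$. Fix a prior with positive density on all four sets. Resonant parameters have prior mass zero. We show that every fixed design and decoder has positive prior error. Integrating over the coins and applying Fubini's theorem then gives a fixed hard target.

Let $\Phi_j:\Theta_j\to\mathbb R^D$ be the response maps. If one of them has deficient column rank everywhere, Lemma 10 applies. Otherwise, choose a point where $\Phi_0$ is an immersion, and local analytic response coordinates in which $\Phi_0(s)=(s,0)$.

Parametrize $G_j$ by $(s,t)$, where $t$ is the inverse temperature of the new nest minus that of its parent. Here $s\in\Theta_0$ is obtained by deleting the new nest and multiplying the weights along the two-edge paths through it. The map $\Phi_j$ extends analytically across $t=0$, with $\Phi_j(s,0)=(s,0)$. Small $t>0$ gives an ordered model.

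Use the first $D-1$ components of $\Phi_j$, together with $t$, as new local parameter coordinates. Then

$$\Phi_j(s,t)=\big(s,\ t^{N_j}u_j(s,t)\big),\qquad N_j\ge1,\quad u_j(\cdot,0)\not\equiv0,$$

with $u_j$ analytic. The last component is not identically zero because $\Phi_j$ has generic rank $D$.

Choose $s$ at which all three values $u_j(s,0)$ are nonzero. Two of them have the same sign. For small $t>0$, the two corresponding maps are local diffeomorphisms whose images contain a common open set. Both networks induce positive response densities there, and the decoder can name at most one of them. Its prior error is positive. ∎

**Proof of Theorem 1(b).** Put $\nu=n-1$. It suffices to construct $G_0$ with $r\nu-1$ edges and three nonisomorphic refinements, all four of congestion at most $r$. Lemma 11 then excludes $r+1$ nonadaptive responses. Each refinement has $(r+1)\nu$ parameters, so Lemma 10 excludes $r$ adaptive responses.

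For $r=2$, take a tree that is binary except for one nest with three children. Trees have $\rho\le2$ by Appendix C.

For $r\ge3$, label the items $0,1,\dots,\nu$, and build $G_0$ as follows.

- The root has children $0$, $1$ and nests $v_2,\dots,v_\nu$.
- Nest $v_i$ has as children the $r-1$ cyclically consecutive items of $\{2,\dots,\nu\}$ starting at $i$.
- Item $1$ is also a child of $r-3$ of these nests.

There are $r(\nu-1)+r-1=r\nu-1$ edges. Form three refinements by grouping item $1$ with $v_2$, $v_3$ or $v_4$ under a new nest $u$. Since $\nu\ge r+1$, these nests exist and have different child sets, so the refinements are nonisomorphic.

Partition the nonroot vertices into paths ending at items, and count the edges whose heads lie on each path.

- Each path $v_i\to i$ has count $r$.
- The path $u\to1$ has count $r-1$. In $G_0$, use item $1$ alone, with count $r-2$.
- Item $0$ has count $1$.

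A path containing a vertex blocked by a cut $Z$ must meet $Z$. If $o\in Z$, at most $|Z|-1$ paths are met. If $o\notin Z$, the last two paths are both met, and their combined count is at most $r$. In either case, $\operatorname{load}(Z)\le r(|Z|-1)$. ∎

**Lower bound in Corollary 2.** Let $\nu=n-1\ge3$. Take $K$ trees with disjoint nests on the common items $1,\dots,\nu$. Let them be binary, except that one has a nest with children $1,2,3$. Join their roots by a binary tree, and place the result and the outside option under $o$.

This network has overlap $K$ and $2K\nu-1$ edges. The three refinements of its ternary nest also have overlap $K$. They are nonisomorphic, as one sees by counting the nests with child set $\{1,2\}$, $\{1,3\}$ or $\{2,3\}$. Apply Lemma 11 with $m=2K+1$. ∎

## F Proof of local finite-precision recovery

Fix the design. Let $\mathcal K_j$ consist of the models with at most $j$ edges that satisfy the following closed conditions.

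- All $\alpha_e$, $k_v$ and $|a_i|$ lie in $[1/j,j]$.
- Adjacent inverse temperatures differ by at least $1/j$.
- For each vertex and each nonzero integer vector $\beta$ indexed by its parents, $|\sum_u\beta_uk_u|\ge(1+\|\beta\|_1)^{-j}$.
- Every leave-one-out Jacobian $J$ satisfies $\|J\xi\|\ge\|\xi\|/j$ for all $\xi$.

Each $\mathcal K_j$ is compact and consists of admissible models. The decoder finds the first $\mathcal K_j$ containing a model whose responses are within $\epsilon$ of the data, and returns such a model.

On a bounded parameter region, the third condition fails on a set of measure $O\big(\sum_{\beta\ne0}(1+\|\beta\|_1)^{-j}\big)$, which tends to zero as $j\to\infty$. Together with Proposition 8, this shows that almost every target belongs to some $\mathcal K_j$ for almost every design. Let $j^*$ be the first such index.

Any exact fit in any $\mathcal K_j$ passes the test, so it equals the target by Theorem 1(a). By compactness, the responses of the models in $\mathcal K_j$ with $j<j^*$ stay a positive distance from the true responses. For small $\epsilon$, the decoder therefore uses $\mathcal K_{j^*}$.

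Its output has responses within $2\epsilon$ of the truth. Compactness and uniqueness force it to converge to the target as $\epsilon\to0$, so its graph is eventually correct. The injective Jacobian gives the response map a locally Lipschitz inverse, which yields the bound $C\epsilon$. This proves Proposition 6. ∎
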